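# WHEN REACHABLE UPDATES DIVERGE: STABILITY THRESHOLDS FOR BUDGETED REFITTING UNDER COVARIATE DRIFT

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A model that always receives the best update its budget allows can become arbitrarily bad. We show this for exact, unregularized population least squares with a fixed linear target. Each round refits at most $K$ of $M$ blocks, and $q=K/M$. The feature covariance stays within $\delta$ of the identity and moves by at most $\eta$ per round.

When the covariance may react to the deployed model at any speed, some routing rule guarantees convergence if and only if $\delta<\delta^\star(q)$. Here $\delta^\star(q)=1/(3-4q)$ for $q\le1/4$, and $\delta^\star(q)=\sqrt q$ for $q>1/4$ and blocks of dimension at least two. Uniformly random routing attains this limit.

The oracle that maximizes the current risk reduction is much less stable. For $\delta\le1/2$ and $\eta\le2\delta$, its boundary between guaranteed convergence and possible geometric divergence is $\delta\eta\asymp q$. The boundary is asymptotically $4\delta\eta=q$ as $\delta$ and $\eta/\delta$ tend to zero. Routing scalar blocks by the change in gradient between consecutive rounds can diverge at every positive speed once $\delta^2(M-K-1)>1$.

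## 1 INTRODUCTION

A partial refit makes the updated blocks compensate for errors in the frozen ones. The compensation depends on the current feature correlations, and it remains in the model after those correlations change. Later refits then compensate for it in turn.

*Reachable Adaptation under Delayed Feedback* (Anonymous, 2026), called RA below, evaluates a budgeted update by the current risk it removes. Its benchmark is the joint-gain oracle, which chooses the best feasible block set. RA's Theorem 3 compares Drift-Decomposed Adaptation (DDA) with this oracle. Its Corollary 3 bounds excess risk by a budget gap plus routing, staleness and estimation terms. Both statements concern one round and take the deployed model as given.

The natural way to improve these results is to move the router closer to the oracle and then iterate the guarantee. However, the budget gap in one round is produced by the updates of earlier rounds. We therefore ask *how much drift repeated budgeted refitting can survive, and which router survives the most*.

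We remove all other difficulties: the target is fixed, there is no delay, and population quantities are known. A full refit then has zero excess risk after one round, and a model that is never updated has bounded excess risk. Any divergence is caused by partial refitting itself.

Table 1: **Worst-case stability thresholds.** Here $\delta$ is drift amplitude, $\eta$ is drift speed, and $q=K/M$.

| Router | Threshold | Conditions |
|---|---|---|
| Best possible, attained by random routing | $\delta=\delta^\star(q)$ | Reactive drift of any speed; block dimension at least 2 if $q>1/4$ |
| Joint-gain oracle; largest gradients | $4\delta\eta=(1+o(1))q$ | $\delta\to0$ and $\eta/\delta\to0$ |
| DDA (threshold for boundedness) | $\delta^{-2}$ within 1 of $M-K$ | Any $\eta>0$; scalar blocks; one-round population windows |

We make three contributions. **(i)** We find the exact drift amplitude at which no router can guarantee convergence. **(ii)** We show that the oracle's stability depends on the product of amplitude and speed, and we identify the sharp constant for small, slow drift. The divergent streams are periodic, and RA's approximation factor on them is close to one. **(iii)** We show that slowing the drift does not protect DDA.

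## 2 RELATED WORK

**1. Partial-update filtering.** The closest work is Godavarti & Hero (2005). They showed that deterministic partial-update LMS schedules can diverge on nonstationary inputs, and proposed random selection as a remedy. Douglas (1995) found that the stability of a magnitude-based selection rule is sensitive to the input law. The qualitative lesson that randomization can stabilize partial updates comes from this literature. We treat exact refits and the risk-optimal selector, and prove matching thresholds, including a barrier for all selectors. We know of no earlier thresholds of this kind.

**2. Greedy and random block relaxation.** For a fixed positive definite matrix, both greedy and random block refits converge, and the greedy guarantee is at least as good (Griebel & Oswald, 2012; Nutini et al., 2015; Frommer & Szyld, 2022). Each refit is an orthogonal projection in one fixed metric (Gower & Richtárik, 2015). Covariate drift changes that metric, and we find that it reverses the ranking of the two rules.

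**3. Stability under time variation.** Two classical arguments apply here. The slow-variation argument (Desoer, 1970) gives convergence of the oracle when $\eta\lesssim q$. The maximum-norm argument of chaotic relaxation (Chazan & Miranker, 1969) gives boundedness when $\delta^2\lesssim1/M$, and we use it in Theorem 4(a). Our condition $\eta\lesssim q/\delta$ improves the first by a factor $1/\delta$ and is optimal. In statistical learning, Brock & Nagler (2026) measure drift through the movement of the risk minimizer. Our minimizer never moves.

## 3 CURRENT RISK UNDER A FIXED TARGET

**Notation.** There are $M$ blocks of dimension $d$, and $1\le K<M$. For $x\in\mathbb R^{Md}$, $x_i$ is block $i$ and $x_S$ collects the blocks in $S\subseteq[M]$. Norms are Euclidean or operator norms. The letters $c,C$ denote positive absolute constants that may change between lines.

### 3.1 ANCHORED REFITS AND DRIFT

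At round $t$, let $X\sim\mathcal N(0,\Sigma_t)$ and $Y=X^\top\theta^\star$. Write $e_t=\theta_t-\theta^\star$ for the error after the round. Its excess risk is $e_t^\top\Sigma_te_t$. Up to sign, RA's anchored gradient is $g_t=\Sigma_te_{t-1}$.

A router chooses $S_t$ with $|S_t|\le K$. The refit minimizes current risk while the other blocks stay frozen:

$$e_{t,S_t^c}=e_{t-1,S_t^c},\qquad(\Sigma_te_t)_{S_t}=0.\tag{1}$$

This is RA's Equation 8 with the current population risk and no regularizer. Refitting $S$ reduces current risk by

$$Q_t(S)=g_{t,S}^\top(\Sigma_{t,SS})^{-1}g_{t,S}.$$

**Definition 1 (Amplitude and speed).** *For $0<\delta<1$ and $0<\eta\le2\delta$, a $(\delta,\eta)$-stream is a sequence $(\Sigma_t)_{t\ge0}$ of symmetric matrices satisfying*

$$\|\Sigma_t-I\|\le\delta,\qquad\|\Sigma_{t+1}-\Sigma_t\|\le\eta.$$

*It is reactive if $\Sigma_t$ may depend on the history through round $t-1$.*

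Taking $\eta=2\delta$ removes the speed limit. Excess risk lies between $(1-\delta)\|e_t\|^2$ and $(1+\delta)\|e_t\|^2$, so we state results for $\|e_t\|$. The error *diverges geometrically* if $\liminf_t\|e_t\|^{1/t}>1$.

### 3.2 ROUTERS

We compare four rules.

- **Oracle** maximizes $Q_t(S)$ over $|S|\le K$.
- **GradMag** selects the $K$ blocks with largest $\|g_{t,i}\|$.
- **DDA** selects the $K$ largest blocks of $(\Sigma_t-\Sigma_{t-1})e_{t-1}$. This is RA's Equation 12 when its two windows are the previous and current laws.
- **Random** draws a uniform $K$-set, independently of the past and of $\Sigma_t$.

RA's comparison factor for unit-variance scalar blocks is

$$\alpha_{\mu,K}=\frac{1-(K-1)\mu}{1+(K-1)\mu},$$

where the coherence $\mu$ is the largest absolute correlation between two features.

## 4 FROM ONE-ROUND GAINS TO STABILITY THRESHOLDS

We first determine the limit for all routers, then locate the oracle and DDA relative to it. Appendix A contains the proofs.

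### 4.1 The Limit for Every Router

Define

$$\delta^\star(q)=\begin{cases}1/(3-4q),&q\le1/4,\\ \sqrt q,&q>1/4.\end{cases}$$

**Theorem 1 (Exact amplitude threshold).**

*(a) If $\delta<\delta^\star(q)$, there is $r=r(\delta,q)<1$ such that Random satisfies $\mathbb E\|e_t\|^2\le r^t\|e_0\|^2$ on every reactive $(\delta,2\delta)$-stream.*

*(b) Let $\delta\ge\delta^\star(q)$, and assume $d\ge2$ if $q>1/4$. There is a reactive $(\delta,2\delta)$-stream on which $\min_i\|e_{t,i}\|$ never decreases, whichever routes are chosen. If $\delta>\delta^\star(q)$, there is $\rho>1$ such that this minimum grows by a factor of at least $\rho$ over every interval in which each block is refit.*

Part (b) applies even to a router that knows $\theta^\star$. Above the threshold, if all blocks start with nonzero error, a router must either abandon some block forever or let the error tend to infinity. For a deterministic router and a given initial error, the stream can be written down in advance.

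Rescaling $\Sigma_t$ does not change (1), so the theorem is also a statement about condition numbers. The critical condition number is

$$\kappa^\star=\frac{1+\delta^\star}{1-\delta^\star},\qquad\text{which equals }\ \frac{2(M-K)}{M-2K}\ \text{ when }K\le M/4.$$

Part (a) tolerates delay and replay at the population level. With a fixed target, fitting a mixture of earlier laws amounts to using an average of their covariances in (1). If the mixture is chosen before the current route is drawn, these averages again form a reactive $(\delta,2\delta)$-stream.

### 4.2 The Product Law for the Joint-Gain Oracle

Random tolerates amplitude $1/3$ at every budget and speed. The oracle's tolerance vanishes with the budget fraction.

**Theorem 2 (Convergence below the product threshold).** *There are absolute constants $c,C$ with the following property. Let $0<\epsilon<1$, $\delta\le c\epsilon^3$ and*

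$$4\delta\eta\le(1-\epsilon)q.$$

*On every $(\delta,\eta)$-stream, Oracle and GradMag converge geometrically, with*

$$\sum_{t\ge0}\|e_t\|^2\le\frac{C}{\epsilon^2q}\|e_0\|^2.$$

**Theorem 3 (Divergence above the product threshold).** *For each $0<\epsilon<1$ there is $c_\epsilon>0$ with the following property. Let $d=1$, $\delta\le c_\epsilon$, $\eta\le c_\epsilon\delta$ and*

$$4\delta\eta\ge(1+\epsilon)q.$$

*There is a periodic $(\delta,\eta)$-stream with unit variances and coherence below $3/M$ on which Oracle and GradMag diverge geometrically from a nonempty open set of initial errors. No ties occur along these trajectories.*

The stream in Theorem 3 is fixed in advance. It satisfies RA's coherence condition with $\alpha_{\mu,K}\ge1-6q$, and the selected set is exactly optimal in every round. Replacing RA's factor by one and removing its estimation and staleness terms would therefore still allow unbounded risk.

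The product has a simple origin. By (1), a refit sets a block's error to minus the corresponding block of $(\Sigma_t-I)e_t$. We call this vector the *leak*. An oscillating leak repeatedly creates large gradients on a few blocks and draws the budget toward them. For a scalar leak $u$, creating a unit gradient requires $\int|u|\,|du|\ge1/4$, with equality for a passage from $-1/2$ to $1/2$. The drift supplies about $\delta\eta\|e_t\|^2$ of this quantity per round. Occupying the router takes $K$ gradients of squared size $\|e_t\|^2/M$, so supply and demand balance at $4\delta\eta=q$.

**Corollary 1 (The product law up to constants).** *Let $\delta\le1/2$, with any block dimension. If $\delta\eta\le cq$, Oracle and GradMag converge geometrically on every $(\delta,\eta)$-stream. If $\delta\eta\ge Cq$, both diverge geometrically from some initial error on some periodic $(\delta,\eta)$-stream.*

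### 4.3 Risk-Change Routing at Arbitrarily Low Speed

DDA ranks changes in the gradient. An arbitrarily small oscillation can control that ranking while a much slower drift accumulates elsewhere.

**Theorem 4 (A threshold independent of speed).**

*(a) If $\delta^2(M-K+1)\le1$, then $\max_i\|e_{t,i}\|$ is nonincreasing for every router that refits exactly $K$ blocks, including DDA.*

*(b) Let $d=1$ and $\delta^2(M-K-1)>1$. For every $\eta\in(0,2\delta]$, there is a periodic $(\delta,\eta)$-stream with unit variances on which DDA diverges geometrically from a nonempty open set of initial errors.*

RA notes that temporal differencing can overlook persistent error. Theorem 4 shows that it can also amplify that error without bound.

## 5 EXAMPLES: LARGE GAINS AND GROWING RISK

**Three features.** Take $M=3$, $K=d=1$ and $e_0=(1,1,1)$. Let $i$ cycle through $1,2,3$. In its round, feature $i$ has correlation $\frac23\operatorname{sign}(e_{t-1,i}e_{t-1,j})$ with each other feature $j$. The remaining pair is uncorrelated, and all variances are one. The eigenvalues are $1$ and $1\pm2\sqrt2/3$, so the covariance is positive definite.

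Refitting $i$ flips the sign of its error and gives it magnitude

$$x_t=\tfrac23(x_{t-1}+x_{t-2}),\qquad x_{-2}=x_{-1}=x_0=1.$$

By induction, $x_t/x_{t-1}\in[1,4/3]$. The gradient at $i$ has magnitude $x_{t-3}+x_t$, while the others have magnitude at most $x_{t-1}+\frac23x_{t-3}$. The oracle therefore selects $i$, and the covariance sequence has period three.

The gain is $(x_{t-3}+x_t)^2>4x_{t-2}^2$. The remaining risk is $x_{t-1}^2+x_{t-2}^2-x_t^2\le\frac{29}{81}x_{t-2}^2$. Thus **every update removes more than 90% of current excess risk, while the error grows like $((1+\sqrt7)/3)^t$**.

Table 2: **The first three oracle updates.** All entries are exact.

| Round | Error after refit | Risk before | Risk after |
|---|---|---|---|
| 1 | $(-4/3,\ 1,\ 1)$ | $17/3$ | $2/9$ |
| 2 | $(-4/3,\ -14/9,\ 1)$ | $62/9$ | $29/81$ |
| 3 | $(-4/3,\ -14/9,\ -52/27)$ | $733/81$ | $356/729$ |

**RA's budgets.** Its headline experiments use $q=1/4$ and $q=1/3$. For blocks of dimension at least two, the corresponding critical condition numbers are $3$ and $2+\sqrt3$. These are worst-case limits, and we make no claim that the measured streams realize them.

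## 6 DISCUSSION AND CONCLUSION

RA's one-round guarantee cannot be turned into a stability guarantee by making the router more accurate. The exact oracle can diverge once $\delta\eta$ exceeds a constant multiple of $K/M$. Against reactive drift, random routing has the largest possible stability region under the conditions of Theorem 1. Going beyond that region requires changing the update itself, for example by damping it.

Our results concern population refits. The constructions in Theorems 3 and 4 have long periods, and we do not quantify their growth rates. Two thresholds remain undetermined: the analogue of Theorem 1 for scalar blocks with $q>1/4$, and the limit for randomized routers when the stream cannot react.

## APPENDIX A: PROOF MAP AND FULL PROOFS

**Proof map.** Sections A.1 and A.2 prove Theorem 1. Lemma 1 supplies the constant in Theorem 2. Lemma 2 turns a periodic trajectory into a divergent one and is used for Theorems 3 and 4(b). No outside theorem is needed.

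Write $E_t=\Sigma_t-I$ throughout. Equation 1 gives $e_{t,S_t}=-(E_te_t)_{S_t}$, and hence

$$\|e_{t,S_t}\|\le\delta\|e_t\|.\tag{2}$$

### A.1 Proof of Theorem 1(a)

Condition on the past and on $\Sigma=\Sigma_t$. Write $e=e_{t-1}$ and $e'=e_t$. Let $P$ project onto the selected blocks, so $\mathbb EP=qI$.

If $q>1/4$, then (2) gives $(1-\delta^2)\|e'\|^2\le\|(I-P)e\|^2$. Take $r=(1-q)/(1-\delta^2)<1$.

Now let $q\le1/4$. Put $\nu=q/(1-q)\le1/3$, so that $1/\kappa^\star=(1-\nu)/2\ge\nu$. Rescale $\Sigma$ to satisfy $I\preceq\Sigma\preceq\kappa I$, where $\kappa=(1+\delta)/(1-\delta)<\kappa^\star$.

Set $\Delta=e-e'$ and $h=\Sigma e'$. Then $P\Delta=\Delta$ and $Ph=0$, so $\Delta^\top h=0$. Define

$$\bar\Delta=\mathbb E\Delta,\qquad\bar e=\mathbb Ee',\qquad\bar h=\Sigma\bar e,\qquad\alpha=\|\bar\Delta\|,\qquad\beta=\|\bar h\|.$$

The fluctuation $z=e'-\bar e$ satisfies $z=\bar\Delta-\Delta$ and $\Sigma z=h-\bar h$. Therefore

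$$\mathbb Ez^\top\Sigma z=\bar\Delta^\top\bar h.\tag{3}$$

By Cauchy–Schwarz, $\alpha^2=\mathbb E(P\bar\Delta)^\top\Delta\le\alpha\sqrt{q\,\mathbb E\|\Delta\|^2}$. Thus $\mathbb E\|\Delta\|^2\ge\alpha^2/q$. The same argument with $I-P$ gives $\mathbb E\|h\|^2\ge\beta^2/(1-q)$. Subtracting the squared means,

$$\mathbb E\|z\|^2\ge\alpha^2/\nu,\qquad\mathbb E\|\Sigma z\|^2\ge\nu\beta^2.\tag{4}$$

Since $\Sigma\succeq I$, Equations 3 and 4 give $\alpha^2/\nu\le\alpha\beta$. Hence $\alpha\le\nu\beta$.

Apply the matrix inequality $\Sigma^2+\kappa I\preceq(1+\kappa)\Sigma$ to $z$ and use (3) and (4):

$$\mathbb E\|z\|^2\le(1+\kappa^{-1})\bar\Delta^\top\bar h-\nu\beta^2/\kappa.$$

Also $\bar e=\Sigma^{-1}\bar h$ and $\|2\Sigma^{-1}-(1+\kappa^{-1})I\|\le1-\kappa^{-1}$, so

$$2\bar\Delta^\top\bar e\ge(1+\kappa^{-1})\bar\Delta^\top\bar h-(1-\kappa^{-1})\alpha\beta.$$

The terms in $\bar\Delta^\top\bar h$ cancel when these bounds are combined. Since $e=\bar e+\bar\Delta$,

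$$\begin{aligned}\|e\|^2-\mathbb E\|e'\|^2&=\alpha^2+2\bar\Delta^\top\bar e-\mathbb E\|z\|^2\\&\ge\alpha^2-(1-\kappa^{-1})\alpha\beta+\nu\beta^2/\kappa\\&=(\nu\beta-\alpha)\Big(\frac\beta{\kappa^\star}-\alpha\Big)+\Big(\frac1\kappa-\frac1{\kappa^\star}\Big)\beta(\alpha+\nu\beta).\end{aligned}$$

The first product is nonnegative because $\alpha\le\nu\beta\le\beta/\kappa^\star$. Moreover, $\|e\|\le\alpha+\beta$ and $\nu(\alpha+2\beta)\le\beta$, which give $\nu\|e\|^2\le\beta(\alpha+\nu\beta)$. We may therefore take

$$r=1-\nu\,(1/\kappa-1/\kappa^\star)<1.$$

Iterating the conditional bound proves the claim. ∎

### A.2 Proof of Theorem 1(b)

We will choose a unit vector $x\in\mathbb R^d$ and symmetric $d\times d$ matrices $A,B$ within $\delta$ of the identity. In each round, change coordinates orthogonally within each block so that $e_{t-1,i}=\|e_{t-1,i}\|x$. This preserves block norms and commutes with (1). In these coordinates, set

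$$\Sigma_t=J\otimes A+(I-J)\otimes B,\qquad J=\mathbf1\mathbf1^\top/M.$$

Then $\|\Sigma_t-I\|\le\delta$, and $(\Sigma_tv)_i=Bv_i+(A-B)M^{-1}\sum_jv_j$.

Suppose $k$ blocks are refit, with $1\le k\le K$. Let $s=k/(M-k)$, and let $m$ be the mean norm of the frozen error blocks. Substitution in (1) shows that every refit block receives error $my_k$, where

$$y_k=(sA+B)^{-1}(B-A)x.$$

It suffices to arrange $\|y_k\|\ge\rho$ for all such $k$, with $\rho\ge1$ when $\delta\ge\delta^\star$ and $\rho>1$ when $\delta>\delta^\star$. Each refit block then has norm at least $\rho$ times the previous minimum, which gives both conclusions.

**Case $q\le1/4$.** Take $A=(1+\delta)I$, $B=(1-\delta)I$ and any $x$. Since $s\le q/(1-q)$,

$$\|y_k\|=\frac{2\delta}{s(1+\delta)+1-\delta}\ge\frac{2\delta(1-q)}{1-(1-2q)\delta}=:\rho.$$

The sign of $\rho-1$ is that of $(3-4q)\delta-1$.

**Case $q>1/4$.** We define $A,B$ on $\mathbb R^2$ and extend them by the identity if $d>2$. For $\zeta\in\mathbb C$, let

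$$R(\zeta)=\begin{pmatrix}\operatorname{Re}\zeta&\operatorname{Im}\zeta\\\operatorname{Im}\zeta&-\operatorname{Re}\zeta\end{pmatrix}.$$

This is $|\zeta|$ times an orthogonal matrix. Since $|1-2q|\le\sqrt q\le\delta<1$, there are unit complex numbers $\zeta_1,\zeta_2$ with

$$q\zeta_1+(1-q)\zeta_2=-\delta.$$

Their distance $\ell=|\zeta_1-\zeta_2|$ satisfies $\delta^2=1-q(1-q)\ell^2$. Take $A=I+\delta R(\zeta_1)$ and $B=I+\delta R(\zeta_2)$. Then

$$qA+(1-q)B=\operatorname{diag}(1-\delta^2,\,1+\delta^2).$$

Let $v=(1,0)^\top$, and choose the unit vector $x$ with $(B-A)x=\delta\ell v$. Because $sA+B\preceq\frac q{1-q}A+B$,

$$\|y_k\|\ge\delta\ell\,v^\top(sA+B)^{-1}v\ge\frac{\delta\ell(1-q)}{1-\delta^2}=\sqrt{\frac{\delta^2(1-q)}{q(1-\delta^2)}}=:\rho.$$

The sign of $\rho-1$ is that of $\delta^2-q$. ∎

### A.3 An amplitude–speed inequality

The next lemma is a discrete relative of the elementary Sobolev inequality used by Gallagher (1967).

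**Lemma 1.** *For vectors $x_0,\dots,x_n$ in a Euclidean space,*

$$\|x_n-x_0\|^2\le2\sum_{k<n}(\|x_k\|+\|x_{k+1}\|)\|x_{k+1}-x_k\|.$$

*Proof.* Project onto the direction of $x_n-x_0$. This preserves the left side and does not increase the right side, so assume the vectors are scalars. Let $\phi(x)=x|x|$. Checking equal and opposite signs gives

$$\tfrac12(a-b)^2\le|\phi(a)-\phi(b)|\le(|a|+|b|)|a-b|.$$

Apply the first bound to the endpoints, then the triangle inequality, then the second bound to each step. ∎

### A.4 Proof of Theorem 2

We group rounds into short windows. On average, a window nearly zeroes the gradient on all blocks it touches. The movement of those blocks is then determined by the leak, to which Lemma 1 applies.

**Step 1: scales.** Assume $e_0\ne0$. Let $\gamma$ be a sufficiently small absolute multiple of $\epsilon$, and require $\delta\le\gamma^3$. Set $T=\lceil\gamma^4\delta^2/q\rceil$. From $4\delta\eta\le q$ and $\eta\le2\delta$,

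$$\gamma^4\delta^2\le qT\le2,\qquad\eta\sqrt{(T-1)/q}\le\gamma^2,\qquad\eta T\le3\delta.\tag{5}$$

Let $\Gamma_t=\max_{|S|=K}\|g_{t,S}\|^2$ and $W_s=\sum_{t=s+1}^{s+T}\Gamma_t$. For both routers,

$$Q_t(S_t)\ge\frac{\Gamma_t}{1+\delta},\qquad\Gamma_t\ge q\|g_t\|^2\ge q(1-\delta)^2\|e_{t-1}\|^2.\tag{6}$$

The risk $V_t=e_t^\top\Sigma_te_t$ satisfies $V_t+Q_t(S_t)\le(1+2\eta)V_{t-1}$. By (5), it follows that $W_0\le C\|e_0\|^2$, and that $\|e_t\|^2\le(1+C\delta)\|e_s\|^2$ whenever $s\le t\le s+T$. Combining the latter bound with (6),

$$qT\|e_{s+T}\|^2\le(1+C\delta)W_s.\tag{7}$$

**Step 2: one window.** Define

$$U_s=\bigcup_{t=s+1}^{s+T}S_t,\qquad h_t=\Sigma_te_t,\qquad r_s=\|h_{s+T,U_s}\|,\qquad D_s=e_s-e_{s+T}.$$

Since $U_s$ is a union of $T$ feasible sets, $\|g_{t,U_s}\|^2\le T\Gamma_t$ for every $t$. The gain from jointly refitting $U_s$ at error $e$ is

$$Z_t(e)=\max_{\operatorname{supp}v\subseteq U_s}\big(2v^\top\Sigma_te-v^\top\Sigma_tv\big).$$

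Within the window, $S_t\subseteq U_s$, so $Z_t(e_t)=Z_t(e_{t-1})-Q_t(S_t)$.

For $s+2\le t\le s+T$, let $v$ attain $Z_t(e_{t-1})$. Then $\|v\|\le2\|g_{t,U_s}\|$, which is at most both $2\sqrt{T\Gamma_t}$ and $3\|e_{t-1}\|$. Testing the same $v$ in $Z_{t-1}(e_{t-1})$ gives

$$Z_t(e_{t-1})-Z_{t-1}(e_{t-1})\le5\eta\|v\|\|e_{t-1}\|\le20\eta\sqrt{T/q}\,\Gamma_t\le30\gamma^2\Gamma_t.$$

The last step uses (5) and $T\ge2$. If $T=1$, there are no such rounds.

Telescope over the window. Use (6), together with $Z_{s+T}(e_{s+T})\ge r_s^2/(1+\delta)$ and $Z_{s+1}(e_s)\le\|g_{s+1,U_s}\|^2/(1-\delta)$. This yields

$$r_s^2+(1-C\gamma^2)W_s\le(1+C\delta)\|g_{s+1,U_s}\|^2\le(1+C\delta)T\Gamma_{s+1}.\tag{8}$$

Next, $\Sigma_{s+T}D_s=g_{s+1}+(\Sigma_{s+T}-\Sigma_{s+1})e_s-h_{s+T}$. By (5) and (6), the middle term has norm at most $(T-1)\eta\|e_s\|\le2\gamma^2\sqrt{T\Gamma_{s+1}}$. Restricting to $U_s$,

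$$\|g_{s+1,U_s}\|\le(1+\delta)\|D_s\|+r_s+2\gamma^2\sqrt{T\Gamma_{s+1}}.\tag{9}$$

**Step 3: choosing the window offset.** Fix $n\ge1$. Each $\Gamma_t$ with $T\le t\le nT$ occurs in exactly $T$ of $W_0,\dots,W_{nT-1}$. Hence

$$\sum_{s<nT}(T\Gamma_{s+1}-W_s)\le TW_0.$$

There is therefore an offset $s_0\in\{0,\dots,T-1\}$ such that, with $s_j=s_0+jT$ and $\mathcal W=\sum_{j<n}W_{s_j}$,

$$\sum_{j<n}T\Gamma_{s_j+1}\le\mathcal W+W_0.\tag{10}$$

We claim that $\mathcal W<\gamma^{-2}\|e_0\|^2$. Suppose instead that $\|e_0\|^2\le\gamma^2\mathcal W$. Then $W_0\le C\gamma^2\mathcal W$. Summing (8) and using (10),

$$\sum_{j<n}r_{s_j}^2\le C\gamma^2\mathcal W,\qquad\sum_{j<n}\|g_{s_j+1,U_{s_j}}\|^2\ge(1-C\gamma^2)\mathcal W.\tag{11}$$

Put $\mathcal D=\sum_{j<n}\|D_{s_j}\|^2$ and $\mathcal E=\sum_{j\le n}\|e_{s_j}\|^2$. Minkowski's inequality applied to (9) gives the first bound below. The second follows from (7) and $qT\|e_{s_0}\|^2\le C\|e_0\|^2$:

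$$\mathcal W\le(1+C\gamma)\mathcal D,\qquad qT\mathcal E\le(1+C\gamma)\mathcal W.\tag{12}$$

**Step 4: bounding movement by the leak.** Let $u_t=E_te_t$, so that $e_t=h_t-u_t$. For $i\in U_{s_j}$, let $p=p(i,j)$ be the largest index $p\le j$ for which either $p=0$ or $i\in U_{s_{p-1}}$. Block $i$ is unchanged between times $s_p$ and $s_j$. Thus

$$D_{s_j,i}=(u_{s_{j+1},i}-u_{s_p,i})+h_{s_p,i}-h_{s_{j+1},i}.$$

For fixed $i$, the intervals $[p,j+1]$ have disjoint interiors. Let $\mathcal V$ be the sum of $\|u_{s_{j+1},i}-u_{s_p,i}\|^2$ over $j<n$ and $i\in U_{s_j}$. Since $D_{s_j}$ is supported on $U_{s_j}$, Minkowski's inequality and (11) give

$$\sqrt{\mathcal D}\le\sqrt{\mathcal V}+2\Big(\sum_{j<n}r_{s_j}^2\Big)^{1/2}+\|h_{s_0}\|\le\sqrt{\mathcal V}+C\gamma\sqrt{\mathcal W}.\tag{13}$$

We have $\|u_t\|\le\delta\|e_t\|$ and $\|u_{s_{j+1}}-u_{s_j}\|\le T\eta\|e_{s_j}\|+\delta\|D_{s_j}\|$. Apply Lemma 1 on each interval, then Cauchy–Schwarz over blocks and over windows:

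$$\mathcal V\le2\sum_{j<n}(\|u_{s_j}\|+\|u_{s_{j+1}}\|)\|u_{s_{j+1}}-u_{s_j}\|\le4\delta\eta T\mathcal E+4\delta^2\sqrt{\mathcal E\mathcal D}.$$

By (5), $\delta^2/\sqrt{qT}\le\delta/\gamma^2\le\gamma$. Equations 12 and 13 now imply

$$\mathcal D\le\Big(\frac{4\delta\eta}q+C\gamma\Big)\mathcal D\le(1-\epsilon+C\gamma)\mathcal D.$$

Since $\mathcal D>0$ by (12), this is impossible when $C\gamma<\epsilon$. The claim follows.

**Step 5: conclusion.** For every $n$, we have $\sum_{t=1}^{nT}\Gamma_t\le W_0+\mathcal W\le C\gamma^{-2}\|e_0\|^2$. By (6),

$$\sum_{t\ge0}\|e_t\|^2\le H\|e_0\|^2,\qquad H=C/(\epsilon^2q).$$

The same bound holds from every starting time. Successive tails of the series therefore decrease by a factor $1-1/H$ or better, which gives geometric convergence. ∎

### A.5 From a periodic trajectory to divergence

Let $d=1$. A *script* is a periodic sequence $(S_t,u_t,w_t,e_t)_{t\in\mathbb Z}$, with $|S_t|=K$ and vectors in $\mathbb R^M$, such that:

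1. $e_{t,i}=-u_{t,i}$ for $i\in S_t$, and $e_{t,i}=e_{t-1,i}$ otherwise.
2. $w_t$ vanishes on $S_t\cup\operatorname{supp}u_t$, and the numbers $w_{t,i}e_{t-1,i}$ are nonnegative and sum to one.
3. Every coordinate belongs to some $S_t$, and every $e_{t,i}$ is nonzero.

Its covariance sequence is $\Sigma_t=I+E_t$, where

$$E_t=u_tw_t^\top+w_tu_t^\top.$$

The supports of $u_t$ and $w_t$ are disjoint, so $\Sigma_t$ has unit diagonal and $\|E_t\|=\|u_t\|\|w_t\|$. Also

$$g_t=e_{t-1}+u_t+(u_t^\top e_{t-1})w_t.\tag{14}$$

If $w_t$ vanishes on a set $S$, then $\Sigma_{t,SS}=I$. Refitting $S$ at any error $x$ replaces $x_S$ by $-(w_t^\top x)u_{t,S}$. In particular, $e_t$ is the result of refitting $S_t$ at $e_{t-1}$.

**Lemma 2 (Perturbing a script).** *Fix one or more of Oracle, GradMag and DDA. Suppose a script satisfies $\|E_t\|<\delta$ and $\|E_t-E_{t-1}\|<\eta$, and $S_t$ is the unique choice of each fixed router in every round. Multiplying the $E_t$ by suitable periodic factors, arbitrarily close to one, gives a periodic $(\delta,\eta)$-stream on which these routers diverge geometrically, without ties, from a nonempty open set of initial errors.*

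*Proof.* Let $\tau(t,i)$ be the last round up to $t$ in which $i$ is refit. The difference $t-\tau(t,i)$ is periodic in $t$. For $r>1$, set

$$\tilde e_{t,i}=r^{\tau(t,i)}e_{t,i},\qquad\tilde u_t=r^tu_t,\qquad\tilde w_t=\frac{w_t}{w_t^\top\tilde e_{t-1}}.$$

These sequences satisfy conditions 1–3. The sequence $r^{-t}\tilde e_{t-1}$ is periodic and tends to $e_{t-1}$ as $r\downarrow1$. Hence

$$\tilde E_t=\tilde u_t\tilde w_t^\top+\tilde w_t\tilde u_t^\top=\frac{E_t}{w_t^\top(r^{-t}\tilde e_{t-1})}$$

is periodic and tends to $E_t$.

Each router's criterion is continuous in the covariances and the error, and is homogeneous in the error. There are finitely many strict inequalities to preserve in one period. For $r$ close enough to one, the norm bounds and the unique choices $S_t$ all persist. The resulting trajectory $\tilde e_t$ grows like $r^t$.

Now start from any $x_0$ with $|x_{0,i}/\tilde e_{0,i}-1|<\xi$ for all $i$. For small $\xi$, uniformly in $t$, this relative bound at time $t-1$ forces the choice $S_t$. Each refit coordinate then has ratio $x_{t,i}/\tilde e_{t,i}=\tilde w_t^\top x_{t-1}$. By condition 2, this is a convex combination of the previous ratios. The relative bound therefore holds for all time. ∎

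### A.6 Proof of Theorem 3

We occupy the router with a small set of oscillating coordinates, called baits. Brief pauses in the oscillation let it refit the remaining coordinates at moments of our choosing.

**Step 1: parameters.** Decrease $\eta$ so that $4\delta\eta=(1+\epsilon)q$. Choose $a\in(3/4,1)$ and $\lambda>0$, depending only on $\epsilon$, with $\coth\lambda<(1+\epsilon)a^2$. Define

$$\psi(x)=\frac{\sinh(\lambda(1-2x))}{2\sinh\lambda},\qquad I_0=\int_0^1\psi^2,\qquad I_1=\int_0^1(\psi')^2.$$

The function $\psi$ decreases strictly from $1/2$ to $-1/2$. Writing $\chi=\sinh(2\lambda)/(4\lambda)$,

$$I_0=\frac{\chi-1/2}{4\sinh^2\lambda},\qquad I_1=\frac{\lambda^2(\chi+1/2)}{\sinh^2\lambda}.$$

Thus $4\sqrt{I_0I_1}\le\coth\lambda$, and

$$\vartheta:=\frac{q\sqrt{I_0I_1}}{a^2\delta\eta}=\frac{4\sqrt{I_0I_1}}{(1+\epsilon)a^2}<1.$$

Set $T=\lceil(\delta/\eta)\sqrt{I_1/I_0}\rceil$ and $N=M-K(T+1)$. Below, $o(1)$ refers to $c_\epsilon\to0$ with $\epsilon$ fixed, uniformly over admissible parameters. We have $T\to\infty$ and $q(T+1)=O_\epsilon(\delta^2)$, so $N=(1-o(1))M$.

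**Step 2: baits.** Set $b(k)=\psi(k/T)$ for $0\le k\le T$, and extend by $b(k+T)=-b(k)$. Reserve disjoint $K$-sets $B_0,\dots,B_{T-1}$.

A clock $m$ advances by one in each *ordinary* round and stays fixed in each *special* round. On $B_j$, set $u_t=b(m-j)$. In an ordinary round, set $S_t=B_{m\bmod T}$. Bait errors are determined by condition 1 and equal $\pm1/2$.

The vector $w_t$ will vanish on all baits. By (14), a bait last refit $k$ clock steps ago has gradient magnitude $b(0)-b(k)$. This equals one for the scheduled group in an ordinary round. In all other cases, including special rounds, it is at most $\tau_0=b(0)-b(T-1)<1$. Fix $\tau$ with

$$\max\{\tau_0,(1+a)/2\}<\tau<1.$$

**Step 3: the remaining coordinates.** Let $F$ be the set of non-bait coordinates. For $F'\subseteq F$, write $\omega(F')=\mathbf1_{F'}/(a|F'|)$. The resting state has $e=a$ and $u=0$ on $F$, with $w=\omega(F)$.

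Cover $F$ by $K$-sets, allowing overlap, and visit them in turn. A visit to $G$ has five phases. Each linear movement takes $n$ ordinary rounds, and $u,w$ stay fixed in special rounds.

1. Move $w$ from $\omega(F)$ to $\omega(F\setminus G)$.
2. Move $u_G$ from $0$ to $-(a+\tau)$. Refit $G$ in a special round, giving $e_G=a+\tau$.
3. Move $u_G$ to $-a$. Refit $G$ in a special round, giving $e_G=a$.
4. Move $u_G$ to $0$.
5. Move $w$ back to $\omega(F)$.

Take $n$ to be a multiple of $2T$. Repeating the tour gives a periodic sequence. Since $e_{t-1}=a$ on $\operatorname{supp}w_t$, conditions 1–3 hold, and this is a script.

Whenever $w_t$ vanishes on $G$, (14) shows that the gradient magnitude on $G$ is at most $\tau$. It equals $\tau$ in both special rounds. Throughout,

$$\|w_t\|^2\le\frac1{a^2N},\qquad\|w_t\|_\infty\le\frac1{aN},\qquad\|u_t\|_\infty\le2,\qquad\|e_t\|_\infty\le2.$$

**Step 4: amplitude, speed and coherence.** A Riemann sum gives

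$$\|E_t\|^2\le\frac K{a^2N}\Big(4+\sum_{k<T}b(k)^2\Big)=(1+o(1))\frac{qTI_0}{a^2}=(1+o(1))\vartheta\delta^2.$$

By Cauchy–Schwarz, $\sum_{k<T}(b(k+1)-b(k))^2\le I_1/T$. The bait part of $u_t-u_{t-1}$ is orthogonal to $w_t$. All other changes in $u,w$ are $O(1/n)$ when the remaining parameters are fixed. Consequently,

$$\|E_t-E_{t-1}\|\le\sqrt{\frac{KI_1}{a^2NT}}+O(1/n)\le(1+o(1))\sqrt\vartheta\,\eta+O(1/n).$$

The coherence is at most $2/(aN)$. Choose $c_\epsilon$ small and then $n$ large. The amplitude, speed and coherence are then strictly below $\delta$, $\eta$ and $3/M$.

**Step 5: both routers follow the script.** Put $\sigma_i=|g_{t,i}|$ outside $\operatorname{supp}w_t$, and $\sigma_i=(1+a)/2$ on it. By Steps 2 and 3, the entries of $\sigma$ on $S_t$ are strictly larger than all other entries.

For any feasible $S$, let $S'=S\setminus\operatorname{supp}w_t$. Refitting $S'$ gains $\|g_{t,S'}\|^2$ and leaves an error $e'$ with $\|e'\|_\infty\le2$. The vector $u_t$ has at most $K(T+1)$ nonzero entries. For $i\in\operatorname{supp}w_t$ and small $c_\epsilon$, it follows that

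$$|(\Sigma_te')_i|=|a+(u_t^\top e')w_{t,i}|\le a+\frac{4K(T+1)}{aN}\le\sqrt{1-\delta}\,\frac{1+a}2.$$

Taking $S'=\varnothing$ shows that $|g_{t,i}|\le\sigma_i$ everywhere, so GradMag uniquely selects $S_t$.

For general $S$, we have $(\Sigma_te')_{S'}=0$. Completing the refit of $S$ gains at most $\|(\Sigma_te')_S\|^2/(1-\delta)$ more. Hence

$$Q_t(S)\le\sum_{i\in S}\sigma_i^2,$$

with equality at $S=S_t$. Oracle also uniquely selects $S_t$. Lemma 2 completes the proof, and its perturbation can be taken small enough to preserve the coherence bound. ∎

### A.7 Proof of Corollary 1

Let $\delta_1$ be the amplitude bound in Theorem 2 for $\epsilon=1/2$. If $\delta\le\delta_1$, that theorem gives convergence when $\delta\eta\le q/8$.

If $\delta_1<\delta\le1/2$, then (6) gives $Q_t(S_t)\ge(q/3)\,e_{t-1}^\top\Sigma_te_{t-1}$. Thus

$$V_t\le(1-q/3)(1+2\eta)V_{t-1}.$$

This is a contraction when $\delta\eta\le\delta_1q/6$.

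For divergence, let $c_0=\min\{c_{1/2},1/2\}$, $\delta'=c_0\delta$ and $\eta'=c_0^2\eta/2$. Then $\delta'\le c_0$ and $\eta'\le c_0\delta'$. Theorem 3 applies to $(\delta',\eta')$ once $\delta\eta\ge q/c_0^3$. For $d>1$, replace $\Sigma_t$ by $\Sigma_t\otimes I_d$ and $e_0$ by $e_0\otimes x$, where $x$ is a unit vector. ∎

### A.8 Proof of Theorem 4

**Part (a).** Equation 2 gives

$$\|e_{t,S_t}\|^2\le\frac{\delta^2}{1-\delta^2}\|e_{t-1,S_t^c}\|^2\le\frac{\delta^2(M-K)}{1-\delta^2}\max_i\|e_{t-1,i}\|^2.$$

The last coefficient is at most one under the hypothesis.

**Part (b).** Put $N=M-K-1$. The hypothesis and $\delta<1$ imply $N\ge2$. Choose a $K$-set $B$ and an element $j_0\in B$, and let $F=[M]\setminus B$. For $F'\subseteq F$, write $\omega(F')=\mathbf1_{F'}/|F'|$.

The error on $F$ will always equal one. On $B$, the entries of $u$ are $\pm\zeta$ for a small $\zeta>0$, and $e=-u$ after each round. In an ordinary round, all these signs flip and $S_t=B$.

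Starting with $u_F=0$, visit each $i\in F$ as follows. Each linear movement takes $n$ ordinary rounds.

1. Move $w$ from $\omega(F)$ to $\omega(F\setminus\{i\})$.
2. Move $u_i$ from $0$ to $-1+\zeta$.
3. In one special round, set $u_i=-1$, flip the signs on $B\setminus\{j_0\}$, and refit $S_t=(B\setminus\{j_0\})\cup\{i\}$.
4. Move $u_i$ back to $0$, and then move $w$ back to $\omega(F)$.

Two tours of $F$ restore all signs, so this defines a script. Because $w_t^\top e_{t-1}=w_{t-1}^\top e_{t-1}=1$, DDA's score vector is

$$(E_t-E_{t-1})e_{t-1}=(u_t-u_{t-1})+\big((u_t-u_{t-1})^\top e_{t-1}\big)w_t+O(1/n).$$

In an ordinary round, its entries have magnitude $2\zeta$ on $B$ and at most $2K\zeta^2+O(1/n)$ elsewhere. In a special round, the magnitudes are $2\zeta$ on $B\setminus\{j_0\}$, $\zeta$ at $i$, zero at $j_0$, and at most $(\zeta+2K\zeta^2)/N$ elsewhere. If $2K\zeta<1$ and $n$ is large, DDA uniquely selects $S_t$ in every round.

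Finally,

$$\|E_t\|^2\le\frac{1+K\zeta^2}N,\qquad\|E_t-E_{t-1}\|\le2\zeta\sqrt K+O(1/n).$$

Choose $\zeta$ small and then $n$ large, so that these are strictly below $\delta^2$ and $\eta$. Lemma 2 gives the required stream. ∎
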